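# Extraordinary eigenvalues of multidimensional Kac-Murdock-Szegö matrices and the parity of the dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*

For real $\rho>1$, Fikioris showed that at most two eigenvalues of $[\rho^{|j-k|}]_{j,k=1}^n$ are extraordinary, that is, lie outside the range of the analytically continued symbol. We determine how far this extends to the grid $\{1,\ldots,n\}^d$ with Euclidean distance, for fixed $\rho>1$ and $n\to\infty$. When $d\ge3$ is odd, the number of extraordinary eigenvalues has exact order $n^{d-1}$, and the continued symbol gives the limiting spectral distribution. For lattice balls in odd dimensions we also find the leading constant. When $d$ is even, a positive proportion of the $n^d$ eigenvalues is exponentially large, so the Szegö law with the continued symbol fails. We find the law that replaces it, and show that the limiting proportion of extraordinary eigenvalues tends to 1 as $\rho\to\infty$. The two cases are separated by Huygens' principle.

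## 1. Introduction

For a finite set $X\subset\mathbf R^d$ and $\rho>0$, consider the real symmetric matrix

$$K_X(\rho)=\left[\rho^{|x-y|}\right]_{x,y\in X},\tag{1.1}$$

where $|\cdot|$ is the Euclidean norm. The sets that mainly concern us are the cubic grid and the lattice ball,

$$Q_n=\left\{-\tfrac{n-1}2,-\tfrac{n-3}2,\ldots,\tfrac{n-1}2\right\}^d,\qquad B_R=\{x\in\mathbf Z^d:|x|\le R\}.$$

The matrix $K_{Q_n}(\rho)$ is a $d$-level Toeplitz matrix, and for $d=1$ it is the Kac-Murdock-Szegö matrix [1]. When $0<\rho<1$, (1.1) is the isotropic exponential correlation matrix of spatial statistics. It is also the matrix that defines the magnitude of a metric space [2].

When $\rho>1$ the entries grow exponentially and there is no symbol. For $d=1$, Fikioris [3] found that the analytic continuation of the symbol in $\rho$ nevertheless locates almost the whole spectrum. He calls an eigenvalue *extraordinary* if it lies outside the range of this continuation. He proves that there are at most two such eigenvalues, that they are precisely those with $|\lambda|>n$, and that exactly one eigenvalue is positive [3, Theorem 6.6 and Corollary 6.9]. Trench [4], [5] had earlier found a bounded number of outlying eigenvalues for a wider class of one-level Toeplitz matrices. Later work on extraordinary eigenvalues [6]–[8] treats complex $\rho$, still with $d=1$. We know of no earlier count for (1.1) with $d\ge2$.

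Since an interval has two endpoints, one might expect $O(n^{d-1})$ extraordinary eigenvalues in every dimension. We prove that this is true and sharp for odd $d$, and false for even $d$. Let $\mathcal N(X)$ denote the number of extraordinary eigenvalues. For every fixed $\rho>1$,

$$\mathcal N(B_R)\sim\frac{d+1}{(d-1)!}\,(u_0R\ln\rho)^{d-1}\quad\text{and}\quad \mathcal N(Q_n)\asymp n^{d-1},\qquad d=3,5,\ldots,\tag{1.2}$$

$$\mathcal N(Q_n)\sim\alpha_d(\rho)\,n^d\quad\text{with}\quad 0<\alpha_d(\rho)<1,\qquad d=2,4,\ldots.\tag{1.3}$$

Here $u_0=1.5088\ldots$ is the reciprocal of the Laplace limit, and $\alpha_d(\rho)$ is a mass of an equilibrium measure. In particular, an $n\times n\times n$ grid and a single one of its faces have the same order of extraordinary eigenvalues.

Parity also matters in the theory of magnitude, where $\rho<1$. There the kernel is a fundamental solution of a differential operator when $d$ is odd, which Barceló and Carbery [9] used to compute the magnitudes of balls. The leading asymptotic behavior of magnitude, however, has the same form in all dimensions [9, Theorem 1]. For $\rho>1$, parity changes the order of growth itself.

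Section 2 splits $K_X(\rho)$ into a bounded Toeplitz matrix and a matrix governed by the wave equation. Section 3 proves (1.2) and finds the sizes of the extraordinary eigenvalues of a ball. Section 4 constructs spaces of polynomials that are concentrated on prescribed sets. Section 5 uses these spaces to prove (1.3), to bound $\alpha_d(\rho)$ explicitly, and to find the limiting distribution of the other eigenvalues.

From now on $\rho>1$ is fixed, $a=\ln\rho$, and $N=\#X$. Eigenvalues are counted with multiplicity. The letter $C$ denotes positive constants that may depend on $d$, $\rho$ and other fixed parameters, but not on $n$, $R$ or $X$. We use the min-max principle, Weyl's inequalities and Cauchy interlacing freely. For $v\in\mathbf C^X$ we write

$$\hat v(\xi)=\sum_{x\in X}v_xe^{x\cdot\xi},\qquad\xi\in\mathbf C^d,$$

where the dot product is bilinear. The symbol $d\theta$ denotes Lebesgue measure on $(-\pi,\pi]^d$, normalized to have mass 1.

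The even case needs one result from pluripotential theory, which we state now. Let $\Sigma\subset(\mathbf C\setminus\{0\})^d$ be compact and non-pluripolar. Consider the plurisubharmonic functions on $(\mathbf C\setminus\{0\})^d$ that are nonpositive on $\Sigma$ and bounded above by $\frac12\sum_j\big|\ln|z_j|\big|+O(1)$. Let $V_\Sigma$ be the upper semicontinuous regularization of their supremum. The *equilibrium measure* $\mu$ of $\Sigma$ is $(dd^cV_\Sigma)^d$, normalized to have mass 1. It is carried by $\Sigma$ and gives no mass to pluripolar sets.

Let $\mathcal P_n$ be the space of functions $p(z)\,|z_1\cdots z_d|^{-(n-1)/2}$, where $p$ is a polynomial of degree at most $n-1$ in each variable.

**Theorem 1.1** (Berman, Boucksom and Witt Nyström) Let $\nu$ be a finite measure on $\Sigma$. Suppose that for every $\varepsilon>0$ there is a $C_\varepsilon$ such that

$$\sup_\Sigma|f|\le C_\varepsilon e^{\varepsilon n}\|f\|_{L^2(\nu)}\qquad\text{for all } n \text{ and all } f\in\mathcal P_n.\tag{1.4}$$

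If $f_1,\ldots,f_{n^d}$ is an orthonormal basis of $\mathcal P_n$ in $L^2(\nu)$, then $n^{-d}\sum_j|f_j|^2\,\nu\to\mu$ weakly as $n\to\infty$.

This is [10, Theorem B] for the line bundle $\mathcal O(1,\ldots,1)$ on $(\mathbf P^1)^d$ with the weight $\frac12\sum_j\ln|z_j|$ on $\Sigma$.

## 2. Formulas related to $K_X(\rho)$

For $0<r<1$, Poisson summation and the Fourier transform of $e^{-|x|}$ [11] give the symbol

$$\sigma(r,\theta)=\sum_{x\in\mathbf Z^d}r^{|x|}e^{ix\cdot\theta}=c_d\sum_{k\in\mathbf Z^d}\frac{-\ln r}{\left(\ln^2r+|\theta+2\pi k|^2\right)^{(d+1)/2}},\tag{2.1}$$

with $c_d>0$. For $\theta\notin2\pi\mathbf Z^d$ the last expression is real-analytic on $0<r<\infty$, whatever the parity of $d$. The continued symbol is therefore

$$\sigma(\rho,\theta)=-\sigma(1/\rho,\theta).$$

It is a negative, nonconstant, real-analytic function of $\theta$. We denote its range by $[\sigma_-,\sigma_+]$. The next definition reduces to [3, Definition 6.2] when $d=1$.

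**Definition 2.1** Let $X$ lie in a translate of $\mathbf Z^d$. An eigenvalue of $K_X(\rho)$ is *extraordinary* if it lies outside $[\sigma_-,\sigma_+]$. The number of such eigenvalues is $\mathcal N(X)$.

Write

$$K_X(\rho)=T_X+Z_X,\qquad T_X=-K_X(1/\rho),\qquad Z_X=\big[2\cosh(a|x-y|)\big]_{x,y\in X}.\tag{2.2}$$

For $d=1$ the matrix $Z_X$ has rank at most two, which accounts for the two extraordinary eigenvalues of [3].

**Lemma 2.2** If $X$ lies in a translate of $\mathbf Z^d$, the eigenvalues of $T_X$ lie in $[\sigma_-,\sigma_+]$, at distance at least $C^{-1}N^{-C}$ from both endpoints.

*Proof:* The matrix $T_X$ is a compression of multiplication by $\sigma$, so that $\langle T_Xv,v\rangle=\int\sigma(\rho,\theta)|\hat v(i\theta)|^2d\theta$. Let $f$ be $\sigma_+-\sigma$ or $\sigma-\sigma_-$. Since $f$ is nonnegative, real-analytic and not identically zero, the set $\{f<t\}$ has measure at most $Ct^\gamma$ for some $\gamma>0$. If $\|v\|=1$ then $|\hat v(i\theta)|^2\le N$, and hence

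$$\int f|\hat v(i\theta)|^2d\theta\ge t(1-CNt^\gamma).$$

Take $t=(2CN)^{-1/\gamma}$. □

To describe $Z_X$, put

$$m=\lfloor d/2\rfloor+1,\qquad q(t)=2\prod_{j=1}^{m-1}\Big(1+\frac t{2j-1}\Big),\qquad D=\xi\cdot\nabla_\xi.$$

On functions of one variable $s$, the operator $D$ means $s\,d/ds$.

For odd $d$, let $d\omega$ be the uniform probability measure on the unit sphere $\mathbb S$ of $\mathbf R^d$. For even $d$, let $d\omega$ be the projection to $\mathbf R^d$ of the uniform probability measure on the unit sphere of $\mathbf R^{d+1}$. Its density on the unit ball is proportional to $(1-|\omega|^2)^{-1/2}$. In both cases define

$$\Lambda(\psi)=\int\big(q(D)\psi\big)(a\omega)\,d\omega.\tag{2.3}$$

**Lemma 2.3**

(i) For all $x\in\mathbf R^d$ we have $\Lambda(e^{x\cdot\xi})=2\cosh(a|x|)$. Consequently,

$$\langle Z_Xv,v\rangle=\Lambda\big(\hat v(\xi)\,\overline{\hat v(-\xi)}\big).\tag{2.4}$$

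(ii) Let $d$ be even, and let $\psi$ be smooth on $|\xi|\le a$ with $\psi=O((a-|\xi|)^m)$. Then

$$(-1)^{d/2}\Lambda(\psi)=2\int\psi(a\omega)\,(1-|\omega|^2)^{-d/2}\,d\omega.\tag{2.5}$$

*Proof:* (i) For both parities, $d\omega$ comes from the sphere in $\mathbf R^{2m-1}$. Thus, with $(\cdot)_k$ the Pochhammer symbol,

$$\int e^{s\,x\cdot\omega}d\omega=\sum_{k\ge0}\frac{(s|x|/2)^{2k}}{k!\,(m-\frac12)_k}.$$

The operator $q(D)$ multiplies the $k$th term by $q(2k)=2(m-\frac12)_k/(\frac12)_k$. The identity $4^kk!(\frac12)_k=(2k)!$ now gives (i).

(ii) Integrate (2.3) by parts. The boundary terms vanish by the hypothesis on $\psi$. The transpose of $D$ is $-D-d$, and

$$q(-D-d)=2(-1)^{d/2}\prod_{j=1,3,\ldots,d-1}\frac{D+j}{j}.$$

The factor $(D+j)/j$ takes $(1-|\omega|^2)^{-j/2}$ to $(1-|\omega|^2)^{-(j+2)/2}$. Applied in increasing order of $j$, the factors take $(1-|\omega|^2)^{-1/2}$ to $(1-|\omega|^2)^{-(d+1)/2}$. □

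**Remark 2.4** Lemma 2.3 is the classical solution of the wave equation by spherical means and Hadamard's method of descent [12]. Indeed, $\Lambda/2$ is the wave at time $a$ that starts at rest from a point mass. For odd $d\ge3$ it is supported on the sphere $|\xi|=a$, which is Huygens' principle. For even $d$ it fills the ball and has a constant sign in the interior.

## 3. Odd dimensions

In this section $d\ge3$ is odd, so $m=(d+1)/2$. The function

$$\eta(u)=\sqrt{1+u^2}-u\operatorname{arsinh}u,\qquad u\ge0,$$

decreases strictly from $1$ to $-\infty$. Let $u_0=1.5088\ldots$ be its zero, and put

$$\kappa_d=\frac{d+1}{(d-1)!}\,u_0^{d-1}.$$

**Theorem 3.1** Let $d\ge3$ be odd and let $\rho>1$. As $R\to\infty$, the following hold.

(i) Fix $u\in(0,u_0)$. The number of eigenvalues of $K_{B_R}(\rho)$ above $\rho^{2R\eta(u)}$, and the number below $-\rho^{2R\eta(u)}$, are each asymptotic to

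$$\frac{d+1}{2(d-1)!}\,(uaR)^{d-1}.$$

(ii) $\mathcal N(B_R)\sim\kappa_d(aR)^{d-1}$. The number of eigenvalues with $|\lambda|>\#B_R$ has the same asymptotics, and the number of positive eigenvalues is asymptotic to half of it.

(iii) Uniformly over all finite sets $X\subset\{x\in\mathbf R^d:|x|\le R\}$, at most $(\kappa_d+o(1))(aR)^{d-1}$ eigenvalues of $K_X(\rho)$ satisfy $|\lambda|>\#X$.

**Corollary 3.2** For odd $d\ge3$ and $\rho>1$,

$$\kappa_d\Big(\frac a2\Big)^{d-1}\le\liminf_{n\to\infty}\frac{\mathcal N(Q_n)}{n^{d-1}}\le\limsup_{n\to\infty}\frac{\mathcal N(Q_n)}{n^{d-1}}\le\kappa_d\Big(\frac{a\sqrt d}2\Big)^{d-1}.$$

Moreover, for every continuous $f$ of compact support, the eigenvalues $\lambda_j$ of $K_{Q_n}(\rho)$ satisfy

$$n^{-d}\sum_jf(\lambda_j)\to\int f(\sigma(\rho,\theta))\,d\theta.\tag{3.1}$$

**Remark 3.3** Setting $d=1$ gives $\kappa_1=2$, in agreement with [3]. For $d=3$ we have $\kappa_3=4.553\ldots$. By (ii) and (iii), no configuration of points in a ball, however dense, has asymptotically more eigenvalues with $|\lambda|>\#X$ than the integer lattice does.

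We first factor $Z_X$. For $\psi$ smooth near the sphere $|\xi|=a$, define its *jet*

$$\mathrm j\psi=\big((D^i\psi)(a\omega)\big)_{i=0}^{m-1}\in L^2(\mathbb S)^m,$$

and let $Av=\mathrm j\hat v$. Write $q(t)=\sum_kq_kt^k$. Eqn. (2.4) and the Leibniz rule give

$$Z_X=A^*WA,\qquad (Wg)_i(\omega)=\sum_{j=0}^{m-1}\binom{i+j}{i}q_{i+j}\,g_j(-\omega).\tag{3.2}$$

The $m\times m$ coefficient matrix in (3.2) is real, symmetric and anti-triangular, with nonzero anti-diagonal. Hence $W$ is self-adjoint and boundedly invertible.

Let $\Pi_L$ project each component onto the spherical harmonics of degree at most $L$. It commutes with $W$. The harmonics of degree $l$ have parity $(-1)^l$ and form a space of dimension $h_l\sim2l^{d-2}/(d-2)!$. Therefore the ranks $r_L^\pm$ of the positive and negative parts of $W\Pi_L$ satisfy

$$r_L^+\sim r_L^-\sim\tfrac12\operatorname{rank}\Pi_L\sim\frac{mL^{d-1}}{(d-1)!}.\tag{3.3}$$

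For a harmonic $Y$ of degree $l$, the Funk-Hecke formula reads

$$\int e^{s\,\omega\cdot\omega'}Y(\omega')\,d\omega'=b_l(s)Y(\omega),\qquad b_l(s)=\sum_{k\ge0}\frac{(s/2)^{l+2k}}{k!\,(d/2)_{l+k}}.\tag{3.4}$$

**Lemma 3.4** Fix $u>0$. For all large $R$ and all finite $X\subset\{|x|\le R\}$,

$$\|(I-\Pi_{uaR})A\|\le N^{1/2}R^Ce^{aR\eta(u)}.$$

*Proof:* Put $s=aR\ge1$ and $\tau=\operatorname{arsinh}u$. Since $(d/2)_k\ge k!$, the function $b_l$ is at most the modified Bessel function $I_l$. The generating function of the $I_l$ then gives $b_l(t)\le e^{t\cosh\tau-l\tau}$ for $t\ge0$. The inequalities $k^i\le i!\,s^ie^{k/s}$ and $se^{1/s}\le s+2$ yield

$$(D^ib_l)(s)\le i!\,s^ib_l(s+2)\le Cs^ie^{s\cosh\tau-l\tau}.$$

By (3.4), the degree-$l$ part of the $i$th component of $\mathrm j(e^{x\cdot\xi})$ has norm $h_l^{1/2}(D^ib_l)(a|x|)\le h_l^{1/2}(D^ib_l)(s)$. Sum the squares over $l>us$, $i<m$ and $x\in X$, and use $\cosh\tau-u\tau=\eta(u)$. □

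The lower bound is more delicate, because the lattice has no rotational symmetry and is coarse on the scale $1/a$ when $\rho$ is large. We pass from spheres to the lattice by means of a kernel whose aliasing terms have zero jet. This adapts the Strang-Fix conditions [13], with a sphere in place of a point.

**Lemma 3.5** There are an entire function $\Phi$ on $\mathbf C^d$ and a smooth function $\varphi$ on $\mathbf R^d$ with the following properties.

(i) For every $M$, the function $\varphi$ and each of its derivatives is $O(e^{-M|x|})$. Also $\int\varphi(x)e^{x\cdot\xi}dx=\Phi(\xi)$.

(ii) $\Phi$ has no zero on the real sphere $|\xi|=a$.

(iii) For each $k\in\mathbf Z^d\setminus\{0\}$, the function $\Phi(\xi+2\pi ik)$ is divisible by $(\xi\cdot\xi-a^2)^m$.

*Proof:* Define

$$\Phi(\xi)=e^{\xi\cdot\xi}\prod_{k\in\mathbf Z^d\setminus\{0\}}\Big[1-\exp\big((\xi+2\pi ik)\cdot(\xi+2\pi ik)-a^2\big)\Big]^m.$$

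The $k$th exponential has modulus $\exp(|\Re\xi|^2-|\Im\xi+2\pi k|^2-a^2)$. Thus the product converges locally uniformly, and $|\Phi(\xi)|\le C_Me^{-|\Im\xi|^2}$ when $|\Re\xi|\le M$.

On the real sphere $|\xi|=a$ that modulus is $e^{-4\pi^2|k|^2}<1$, which gives (ii). The factor with index $-k$ gives (iii). Finally, put

$$\varphi(x)=(2\pi)^{-d}\int_{\mathbf R^d}\Phi(y+it)e^{-x\cdot(y+it)}dt.$$

By Cauchy's theorem this does not depend on $y\in\mathbf R^d$. The choice $y=Mx/|x|$ gives the decay in (i), and Fourier inversion gives the rest. □

**Lemma 3.6** Fix $u'\in(0,u_0)$ and $\varepsilon\in(0,1)$, and put $R'=(1-\varepsilon)R$. For large $R$ there is a subspace $V\subset\mathbf C^{B_R}$ of dimension $\operatorname{rank}\Pi_{u'aR'}$ on which

$$\|Av\|\ge R^{-C}e^{aR'\eta(u')}\|v\|.$$

*Proof:* Put $s=aR'$. For $g=(g_0,\ldots,g_{m-1})$ in the range of $\Pi_{u's}$, define

$$F(\xi)=\sum_{j=0}^{m-1}\partial_t^j\Big|_{t=0}\int\exp(R'e^t\omega\cdot\xi)\,g_j(\omega)\,d\omega,$$

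$$f(x)=\sum_{j=0}^{m-1}\partial_t^j\Big|_{t=0}\int\varphi(x-R'e^t\omega)\,g_j(\omega)\,d\omega.$$

Let $v$ be the restriction of $f$ to $B_R$, and let $V$ be the space of all such $v$.

We first show that $\mathrm jF$ is large. By (3.4), the map $g\mapsto\mathrm jF$ acts in degree $l$ by the matrix

$$\big[(D^{i+j}b_l)(s)\big]_{i,j=0}^{m-1}=\sum_{k\ge0}\frac{(s/2)^{l+2k}}{k!\,(d/2)_{l+k}}\,\mathbf w_k\mathbf w_k^T,\qquad\mathbf w_k=\big((l+2k)^i\big)_{i=0}^{m-1}.$$

All terms are positive semidefinite. Write $l=s\sinh\tau$, and keep only the $m$ consecutive terms that start at $k=\lceil se^{-\tau}/2\rceil$. For these terms $k=se^{-\tau}/2+O(1)$ and $l+k=se^\tau/2+O(1)$. By Stirling's formula, the logarithms of their scalar coefficients are

$$\tfrac s2e^{-\tau}(1+\tau)+\tfrac s2e^\tau(1-\tau)+O(\ln s)=s\,\eta(l/s)+O(\ln s),$$

uniformly for $0\le l\le u's$.

The $m$ retained vectors $\mathbf w_k$ form a nonsingular integer Vandermonde matrix with entries $O(s^{m-1})$. Its least singular value is thus at least $s^{-C}$. Since $\eta$ decreases,

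$$\|\mathrm jF\|\ge R^{-C}e^{s\eta(u')}\|g\|.\tag{3.5}$$

Next, $\int f(x)e^{x\cdot\xi}dx=\Phi(\xi)F(\xi)$, so Poisson summation gives

$$\sum_{x\in\mathbf Z^d}f(x)e^{x\cdot\xi}=\sum_{k\in\mathbf Z^d}(\Phi F)(\xi+2\pi ik).\tag{3.6}$$

Both series converge locally uniformly in $\mathbf C^d$. By Lemma 3.5(iii), every term with $k\ne0$ has zero jet. The jet of (3.6) is therefore $\mathrm j(\Phi F)$.

At each $\omega$, this jet is obtained from $\mathrm jF$ by a triangular matrix with diagonal entries $\Phi(a\omega)\ne0$. That matrix is continuous in $\omega$ and independent of $R$. Hence $\|\mathrm j(\Phi F)\|\ge C^{-1}\|\mathrm jF\|$.

It remains to truncate the left side of (3.6). By Lemma 3.5(i),

$$|f(x)|\le C_MR^me^{-M\left||x|-R'\right|}\|g\|.$$

In particular $\|v\|\le R^C\|g\|$. For $|x|>R$ we have $|x|-R'\ge\varepsilon|x|$. With $M=(a+1)/\varepsilon$, the terms with $|x|>R$ contribute to the jet at most

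$$CR^m\|g\|\sum_{|x|>R}|x|^me^{-|x|}\le\|g\|.$$

As $\eta(u')>0$, this is negligible compared with (3.5). Thus $\|Av\|\ge R^{-C}e^{s\eta(u')}\|g\|$. This shows that $g\mapsto v$ is injective, and together with $\|v\|\le R^C\|g\|$ it gives the stated bound. □

*Proof of Theorem 3.1:* For $u>0$ and $L=uaR$, eqn. (3.2) and Lemma 3.4 give

$$K_X(\rho)=T_X+A^*W\Pi_LA+\Delta,\qquad\|\Delta\|\le NR^Ce^{2aR\eta(u)}.\tag{3.7}$$

The middle term has at most $r_L^+$ positive and $r_L^-$ negative eigenvalues. So at most $r_L^+$ eigenvalues of $K_X(\rho)$ exceed $\lambda_{\max}(T_X)+\|\Delta\|$, and at most $r_L^-$ lie below $\lambda_{\min}(T_X)-\|\Delta\|$.

For the upper bounds in (i), apply this with a parameter slightly larger than the given $u$, and use (3.3).

For the upper bounds in (ii), take $u>u_0$. Then $\|\Delta\|$ is exponentially small, and hence smaller than the margin in Lemma 2.2. At most $r_L^+$ eigenvalues therefore exceed $\sigma_+$, and at most $r_L^-$ lie below $\sigma_-$. Every positive eigenvalue exceeds $\sigma_+$, and for large $R$ every eigenvalue with $|\lambda|>N$ is extraordinary. Now let $u\downarrow u_0$.

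For (iii), again take $u>u_0$, so that $\|\Delta\|<N/2$ for large $R$. The matrix $-T_X$ is positive definite, because $e^{-a|x|}$ has a positive Fourier transform. Its trace is $N$, so at most one of its eigenvalues exceeds $N/2$. By (3.7), at most $\operatorname{rank}\Pi_L+1$ eigenvalues of $K_X(\rho)$ have modulus larger than $N$. Let $u\downarrow u_0$.

We turn to the lower bounds in (i). Choose $u'\in(0,u)$, and then $\varepsilon$ so small that $(1-\varepsilon)\eta(u')>\eta(u)$. Take $V$ from Lemma 3.6 and put $L=uaR$. Let $V^+$ and $V^-$ consist of the $v\in V$ for which $\Pi_LAv$ lies in the positive, respectively negative, spectral subspace of $W$. By (3.3),

$$\dim V^\pm\ge\dim V-r_L^\mp=\frac{m(aR)^{d-1}}{(d-1)!}\Big[2\big((1-\varepsilon)u'\big)^{d-1}-u^{d-1}+o(1)\Big].$$

For $v\in V^\pm$, Lemmas 3.4 and 3.6 give

$$\pm\langle Z_{B_R}v,v\rangle\ge\frac{\|\Pi_LAv\|^2}{\|W^{-1}\|}-\|W\|\,\|(I-\Pi_L)Av\|^2\ge R^{-C}e^{2aR(1-\varepsilon)\eta(u')}\|v\|^2.$$

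Since $T_{B_R}$ is bounded, at least $\dim V^\pm$ eigenvalues satisfy $\pm\lambda>\rho^{2R\eta(u)}$ when $R$ is large. Letting $\varepsilon\to0$ and then $u'\uparrow u$ completes (i). The lower bounds in (ii) follow from (i) as $u\uparrow u_0$. □

*Proof of Corollary 3.2:* Up to translation, $Q_n$ contains $B_{\lfloor(n-1)/2\rfloor}$ and is contained in $B_{n\sqrt d/2}$. By interlacing, $\mathcal N$ is monotone under inclusion, which gives the two bounds. By (3.7) with $u>u_0$, the matrix $K_{Q_n}(\rho)$ differs from $T_{Q_n}$ by a matrix of rank $O(n^{d-1})$ plus one of norm $o(1)$. Thus (3.1) follows from the multilevel Szegö theorem for $T_{Q_n}$ [14]. □

## 4. Polynomials concentrated on a torus or on a real ball

In this section $d\ge1$ is arbitrary. Let $\mathbb T$ be the unit torus in $\mathbf C^d$, and put

$$\Omega=\{\xi\in\mathbf R^d:|\xi|\le a\},\qquad E=\{e^\xi=(e^{\xi_1},\ldots,e^{\xi_d}):\xi\in\Omega\},\qquad\Sigma=\mathbb T\cup E.$$

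The two parts of $\Sigma$ meet only at $\mathbf 1=(1,\ldots,1)$. Let $\mu$ be the equilibrium measure of $\Sigma$, and define

$$\alpha=\alpha_d(\rho)=\mu(E).\tag{4.1}$$

Let $\nu$ be the sum of $d\theta$ on $\mathbb T$ and the image on $E$ of Lebesgue measure on $\Omega$. We identify $v\in\mathbf C^{Q_n}$ with

$$\tilde v(z)=|z_1\cdots z_d|^{-(n-1)/2}\sum_xv_xz^{x+(n-1)\mathbf 1/2}\in\mathcal P_n.$$

Then $|\tilde v(e^\xi)|=|\hat v(\xi)|$ for all complex $\xi$. Writing $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$, we have

$$\|\tilde v\|^2_{L^2(\nu)}=\|v\|^2+\|\hat v\|_\Omega^2.$$

Put $b=a\sqrt d$ and $\|\psi\|_*=\max_{j<m}\sup_\Omega|D^j\psi|$. Since $|x\cdot\xi|\le bn/2$ on $Q_n\times\Omega$, every fixed Sobolev norm of $\hat v$ on $\Omega$ is at most $Ce^{bn}\|v\|$. Sobolev embedding, and interpolation between $L^2(\Omega)$ and a Sobolev space of high order [15], give

$$\|\hat v\|_*\le C_t\,\|\hat v\|_\Omega^{1-t}\big(e^{bn}\|v\|\big)^t\qquad\text{for every }t\in(0,1].\tag{4.2}$$

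On $\mathbb T$ we have $|\tilde v|\le n^{d/2}\|v\|$. Together with (4.2) this proves (1.4), so Theorem 1.1 applies.

The same bound shows that the function $n^{-d}\sum_j|f_j|^2$ of Theorem 1.1 is at most 1 on $\mathbb T$. As $\mu(\{\mathbf 1\})=0$, it follows that

$$\mu|_{\mathbb T}=w(\theta)\,d\theta,\qquad0\le w\le1,\qquad\int w\,d\theta=1-\alpha.\tag{4.3}$$

The next lemma combines Theorem 1.1 with the trace argument of Landau [16] and with peak polynomials. Related results on the exponential scale, for pairs of norms and for Toeplitz operators with nonnegative symbols, are due to Chen and Maclean [17] and Finski [18].

**Lemma 4.1** Let $U$ be relatively open in $\Sigma$, and let $\varepsilon>0$. There is a $\delta>0$ such that, for all large $n$, some subspace $V\subset\mathbf C^{Q_n}$ of dimension at least $(\mu(U)-\varepsilon)n^d$ satisfies

$$\|\tilde v\|_{L^2(\Sigma\setminus U,\nu)}\le e^{-\delta n}\|\tilde v\|_{L^2(U,\nu)},\qquad v\in V.\tag{4.4}$$

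*Proof:* We first check that Laurent polynomials are dense in $C(\Sigma)$. By the Stone-Weierstrass theorem, a given $f\in C(\Sigma)$ is close to a Laurent polynomial $f_1$ on $\mathbb T$, and to another one, $f_2$, on $E$. The function $y(z)=\frac1{2d}\sum_j(z_j+z_j^{-1})$ is real on $\Sigma$, at most 1 on $\mathbb T$, and larger than 1 on $E\setminus\{\mathbf 1\}$.

Let $\chi:\mathbf R\to[0,1]$ be continuous, equal to 1 on $(-\infty,1]$ and to 0 on $[1+t,\infty)$. For small $t$, the function $\chi(y)f_1+(1-\chi(y))f_2$ is close to $f$ on all of $\Sigma$. Approximating $\chi$ by a polynomial proves the density.

Let $P_n$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal P_n$. For a fixed Laurent polynomial $f$, the operator $(I-P_n)fP_n$ has bounded norm and rank $O(n^{d-1})$. Its squared Hilbert-Schmidt norm is thus $o(n^d)$. By density the same holds for every $f\in C(\Sigma)$. For real $f$, Theorem 1.1 now gives

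$$n^{-d}\operatorname{tr}(P_nfP_n)\to\int f\,d\mu,\qquad n^{-d}\operatorname{tr}\big((P_nfP_n)^2\big)\to\int f^2d\mu.$$

Choose $0\le f\le1$, with compact support $F\subset U$, such that $\int(2f^2-f)\,d\mu>\mu(U)-\varepsilon/2$. On $[0,1]$ the function $2t^2-t$ is at most the indicator of $(\frac12,1]$. So for large $n$, at least $(\mu(U)-\varepsilon/2)n^d$ eigenvalues of $P_nfP_n$ exceed $\frac12$. On the span $V_n'$ of their eigenvectors,

$$\|\tilde v\|^2_{L^2(F,\nu)}\ge\tfrac12\|\tilde v\|^2_{L^2(\nu)}.$$

Finally, choose a Laurent polynomial $g$ with $|g|\ge2$ on $F$ and $|g|\le1$ on $\Sigma\setminus U$. Let its exponents lie in $[-r,r]^d$, with $r$ an integer. Put $k=\lfloor2\delta n\rfloor$ and $n'=n-2rk$.

Let $V$ consist of the coefficient vectors of $g(e^\xi)^k\hat v(\xi)$, for $v\in V'_{n'}$. These are supported in $Q_n$. They satisfy (4.4) with the constant $\sqrt2\cdot2^{-k}$, which is at most $e^{-\delta n}$ for large $n$. Since $\dim V=\dim V'_{n'}$ and $n'\ge(1-4r\delta)n$, the dimension is as required when $\delta$ is small. □

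**Lemma 4.2** Let $\beta(t)=\frac2\pi\arcsin\tanh\frac t2$. Then

$$\beta(a/\sqrt d)^d\le\alpha\le1-(1-\beta(a))^d.$$

*Proof:* Suppose first that $d=1$. Then $\Sigma$ is the preimage of $[-2,2\cosh a]$ under $z\mapsto z+1/z$, and $V_\Sigma$ is half the pullback of the Green function of this interval. The image of $\mu$ is therefore the arcsine law of the interval. That law gives $[2,2\cosh a]$ the mass

$$\frac2\pi\arcsin\sqrt{\frac{\cosh a-1}{\cosh a+1}}=\beta(a).$$

For general $d$, let $G_d(a)$ be the matrix of the form $v\mapsto\|\hat v\|^2_\Omega$ on $\mathbf C^{Q_n}$. Apply Lemma 4.1 to $U=\Sigma\setminus\mathbb T$ and to $U=\Sigma\setminus E$. It shows that the proportions of eigenvalues of $G_d(a)$ above and below 1 tend to $\alpha$ and $1-\alpha$, respectively. The inclusions $[-a/\sqrt d,a/\sqrt d]^d\subset\Omega\subset[-a,a]^d$ give

$$G_1(a/\sqrt d)^{\otimes d}\le G_d(a)\le G_1(a)^{\otimes d}.$$

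Count the products of $d$ eigenvalues above 1 on the left, and the products of $d$ eigenvalues below 1 on the right. □

## 5. Even dimensions

**Theorem 5.1** Let $d$ be even and let $\rho>1$. Let $\alpha$ and $w$ be given by (4.1) and (4.3), and let $\lambda_j$ be the eigenvalues of $K_{Q_n}(\rho)$.

(i) For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, at least $(\alpha/2-\varepsilon)n^d$ eigenvalues exceed $e^{\delta n}$, and at least $(\alpha/2-\varepsilon)n^d$ lie below $-e^{\delta n}$.

(ii) For every continuous $f$ of compact support,

$$n^{-d}\sum_jf(\lambda_j)\to\int f(\sigma(\rho,\theta))\,w(\theta)\,d\theta.\tag{5.1}$$

(iii) $\mathcal N(Q_n)/n^d\to\alpha$. The proportion of eigenvalues with $|\lambda|>n^d$ also tends to $\alpha$, and the proportion of positive eigenvalues tends to $\alpha/2$.

(iv) With $\beta$ as in Lemma 4.2,

$$0<\beta(a/\sqrt d)^d\le\alpha\le\min\Big\{1-(1-\beta(a))^d,\ \kappa_{d+1}\big(a\sqrt d/2\big)^d\Big\}<1.$$

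**Remarks 5.2**

(i) Since $\int w\,d\theta=1-\alpha<1$, the law (3.1) fails for every even $d$ and every $\rho>1$.

(ii) By Theorem 5.1(iv), $\alpha_d(\rho)$ has exact order $(\ln\rho)^d$ as $\rho\downarrow1$, and $\alpha_d(\rho)\to1$ as $\rho\to\infty$. For the square grid, the lower bound gives $\alpha_2(2)>0.02$ and $\alpha_2(10)>0.21$.

The functional $\Lambda$ has no definite sign, because of its singularity on $\partial\Omega$. The next lemma removes the effect of that singularity at the cost of $O(n^{d-1})$ dimensions. Let $(Jv)_x=v_{-x}$ and

$$H=(-1)^{d/2}\big[2\cosh(a|x+y|)\big]_{x,y\in Q_n}.$$

Then $H$ commutes with $J$, and Lemma 2.3(i) gives

$$Z_{Q_n}=(-1)^{d/2}JH,\qquad\langle Hv,v\rangle=(-1)^{d/2}\Lambda(|\hat v|^2).\tag{5.2}$$

By (2.3) we also have

$$|\Lambda(\psi_1\overline{\psi_2})|\le C\|\psi_1\|_*\|\psi_2\|_*.\tag{5.3}$$

**Lemma 5.3** Let $d$ be even. For large $n$ there is a $J$-invariant subspace $V_0\subset\mathbf C^{Q_n}$ of codimension $O(n^{d-1})$ on which

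$$\langle Hv,v\rangle\ge C^{-1}\|\hat v\|^2_\Omega-e^{-n}\|v\|^2.$$

*Proof:* Let $p_v$ be the Taylor polynomial of $\hat v$ at 0 of degree $Mn$. If the fixed integer $M$ is large enough, then

$$\|\hat v-p_v\|_*\le n^{d/2}\|v\|\sum_{k>Mn}k^m\frac{(bn/2)^k}{k!}\le e^{-(b+2)n}\|v\|.$$

Let $V_0$ consist of the $v$ for which $D^jp_v$ vanishes on $\partial\Omega$ for $j=0,\ldots,m-1$. This space is $J$-invariant. Its codimension is $O(n^{d-1})$, because the polynomials of degree at most $Mn$, restricted to a sphere, form a space of that dimension.

Fix a smooth function $\chi$ that vanishes near 0 and equals 1 near $a$. For $v\in V_0$ put

$$r(\xi)=\chi(|\xi|)\sum_{j=0}^{m-1}\frac{\ln^j(|\xi|/a)}{j!}\,(D^j\hat v)\Big(\frac{a\xi}{|\xi|}\Big),\qquad\psi=\hat v-r.$$

On $\partial\Omega$ we have $D^j\hat v=D^j(\hat v-p_v)$ for $j<m$. Since $D$ differentiates only in the radial direction, $\|r\|_*\le Ce^{-(b+2)n}\|v\|$. By (5.3), and (4.2) with $t=1$,

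$$\big|\Lambda(|\hat v|^2)-\Lambda(|\psi|^2)\big|\le Ce^{-2n}\|v\|^2.$$

By Taylor's formula in the variable $\ln|\xi|$, the function $\psi$ vanishes to order $m$ on $\partial\Omega$. So (2.5) applies to $|\psi|^2$ and gives

$$(-1)^{d/2}\Lambda(|\psi|^2)\ge C^{-1}\|\psi\|_\Omega^2\ge C^{-1}\big(\tfrac12\|\hat v\|^2_\Omega-\|r\|^2_\Omega\big).$$

The last two displays and (5.2) prove the lemma. □

*Proof of Theorem 5.1:* Write $T=T_{Q_n}$.

(i) The set $U=\{e^\xi:\xi\in\Omega,\ \xi_1>0\}$ is relatively open in $\Sigma$. The measure $\mu$ is invariant under $z\mapsto(z_1^{-1},\ldots,z_d^{-1})$ and gives no mass to $\{z_1=1\}$. Hence $\mu(U)=\alpha/2$. Take $V$ and $\delta$ from Lemma 4.1, with $\varepsilon/2$ in place of $\varepsilon$.

For $v\in V$, put $v^\pm=v\pm Jv$. Since $\widehat{Jv}(\xi)=\hat v(-\xi)$, inequality (4.4) gives

$$\|\widehat{v^\pm}\|_\Omega\ge(1-e^{-\delta n})\|\tilde v\|_{L^2(U,\nu)},\qquad\|v^\pm\|\le2e^{-\delta n}\|\tilde v\|_{L^2(U,\nu)}.$$

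Thus $v\mapsto v^\pm$ is injective. For large $n$, the spaces $V^\pm=V_0\cap(I\pm J)V$ therefore have dimension at least $(\alpha/2-\varepsilon)n^d$. By (5.2) and Lemma 5.3,

$$\pm(-1)^{d/2}\langle Z_{Q_n}v,v\rangle=\langle Hv,v\rangle\ge C^{-1}e^{2\delta n}\|v\|^2,\qquad v\in V^\pm.$$

Since $T$ is bounded, (i) follows.

(ii) Let $P_0$ be the orthogonal projection onto $V_0$, and put

$$H_0=P_0HP_0+e^{-n}I,\qquad K_0=T+(-1)^{d/2}JH_0.$$

By Lemma 5.3, $H_0$ is positive semidefinite and commutes with $J$. So $K_0$ is Hermitian. It differs from $K_{Q_n}(\rho)$ by a Hermitian matrix of rank $O(n^{d-1})$ plus one of norm $e^{-n}$.

Fix $\lambda\in\mathbf R$ and $0<r'<r$. Apply Lemma 4.1 to

$$U=\{e^{i\theta}\ne\mathbf 1:|\sigma(\rho,\theta)-\lambda|<r'\}.$$

Let $v\in V\cap V_0$. In what follows, $o(1)$ is uniform in $v$. Since $T$ is a compression of multiplication by $\sigma$, inequality (4.4) gives

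$$\|(T-\lambda)v\|\le(r'+o(1))\|v\|,\qquad\|\hat v\|_\Omega\le e^{-\delta n}\|v\|.$$

By (4.2) with a small $t$, we get $\|\hat v\|_*\le Ce^{-\delta n/2}\|v\|$. Then (5.2) and (5.3) show that $\langle H_0v,v\rangle\le t_n^2\|v\|^2$ for some positive sequence $t_n\to0$.

Let $P$ be the spectral projection of $H_0$ for $[0,t_n]$. Because $H_0\ge0$,

$$\|v-Pv\|^2\le t_n\|v\|^2,\qquad\|H_0Pv\|\le t_n\|v\|.$$

Hence $P$ is injective on $V\cap V_0$, and

$$\|(K_0-\lambda)Pv\|\le(r'+o(1))\|Pv\|.$$

By the spectral theorem, $K_0$ has at least $\dim(V\cap V_0)$ eigenvalues within $r'+o(1)$ of $\lambda$. Pass back to $K_{Q_n}(\rho)$, and let $\varepsilon\to0$ and $r'\uparrow r$. This gives

$$\liminf_{n\to\infty}n^{-d}\#\{j:|\lambda_j-\lambda|<r\}\ge\int_{|\sigma-\lambda|<r}w\,d\theta.\tag{5.4}$$

Now consider, on the compact space $[-\infty,+\infty]$, the measure

$$\sigma_*(w\,d\theta)+\tfrac\alpha2\,\delta_{-\infty}+\tfrac\alpha2\,\delta_{+\infty},\tag{5.5}$$

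where $\sigma_*$ denotes the image under $\theta\mapsto\sigma(\rho,\theta)$. It has mass 1 by (4.3). By (i) and (5.4), the lower limit of the proportion of eigenvalues in any open set is at least the mass that (5.5) gives to that set. By the portmanteau theorem, the empirical spectral measures converge weakly to (5.5). This proves (5.1).

(iii) The level sets of the nonconstant real-analytic function $\sigma$ have measure zero, so (5.5) has no finite atoms. The weak convergence thus gives the limits for $\mathcal N(Q_n)$ and for the positive eigenvalues. For large $n$, the eigenvalues with $|\lambda|>n^d$ include those of (i) and are all extraordinary. Their proportion therefore also tends to $\alpha$.

(iv) Only the bound involving $\kappa_{d+1}$ is not already in Lemma 4.2. A translate of $Q_n\times\{0\}$ lies in the lattice ball of radius $n\sqrt d/2$ in $\mathbf Z^{d+1}$, and $d+1$ is odd. By (i) and interlacing, that ball has at least $(\alpha-2\varepsilon)n^d$ extraordinary eigenvalues. Now apply Theorem 3.1(ii). □

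## 6. Discussion

The bound of two extraordinary eigenvalues in [3] extends to a bound of boundary order exactly when the dimension is odd. The transforms $\hat v$ have only $O(n^{d-1})$ effective degrees of freedom on a sphere, but order $n^d$ on a solid ball, and Huygens' principle decides which of the two sets carries $\Lambda$.

The criterion $|\lambda|>N$ of [3, Corollary 6.9] and Definition 2.1 give the same leading count in both Theorem 3.1 and Theorem 5.1. We do not claim that they select the same eigenvalues when $d\ge2$.

Three questions remain. For odd $d$ we have the leading constant for balls, but we have not shown that $\mathcal N(Q_n)/n^{d-1}$ converges. For even $d$ we have no closed form for $\alpha_d(\rho)$ or $w$. Finally, all our results assume that $\rho$ is real. The splitting (2.2) and the integral formula for $\cosh$ persist for complex $a$, but the matrices are then no longer Hermitian, and counting their eigenvalues needs different arguments.
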